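# DYNAMIC STOCHASTIC APPROXIMATION UNDER AN EXPANDING TREND

Claude

*Autonomous unpublished manuscript*

The root of a real regression function moves according to $\theta_{n+1}=g_n(\theta_n)+v_n$, where the $g_n$ are known and have Lipschitz constant $\gamma$. We ask how large $\gamma$ may be if the points of observation are to stay at a bounded mean square distance from the root. Suppose first that the regression function grows with slope between known constants $K_4>0$ and $K_1$, and that all disturbances have bounded second moments. Then a nonrandomized procedure can guarantee such a bound if and only if $\gamma<2K_1/(K_1-K_4)$.

If the growth is only known to lie between the powers $\beta\in(0,1)$ and $1$, second moments suffice only for $\gamma<1$, and no moment condition suffices for $\gamma>2$. Let $1<\gamma<2$, and let the observation errors have bounded conditional second moments. Then a bound on the conditional expectation of $v_n^2\exp(b\sqrt{\log^+|v_n|})$, with the same moment for $\theta_1$, is sufficient if $b>b^*$ and insufficient if $b<b^*$. Here $b^*=4\sqrt{2\log\gamma}\,\sin\psi$, where $\psi\in(0,\pi/2)$ solves $4\psi\tan\psi=\log(1/\beta)$.

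**1. Introduction.** Dupač [4] adapted the procedure of Robbins and Monro [10] to a root with a linear trend. Uosaki [13] admitted a nonlinear trend together with a random fluctuation $v_n$ of bounded variance. His Theorem 2 bounds the mean square error when the trend is a contraction, and his Remark 4 allows Lipschitz constants tending to one. Later authors treated several dimensions [12], trends from a given function class [11], and predictable drift [2].

A contracting trend, however, can be followed with bounded error without making any observation. Observations become indispensable when the trend expands. We therefore ask how much expansion they can overcome. The answer depends on which of the two growth conditions of [13] is imposed: the linear condition B2, or the power condition C2.

The closest results belong to control theory. Nair and Evans [9] and Kostina, Peres, Ranade and Sellke [8] show that one noiseless bit per step stabilizes a scalar linear system with gain less than $2$ in the mean square. They assume that the disturbances have a moment of some order greater than two, and the encoder is theirs to design. In our problem the only way to learn about a distant place is to observe there, and the resulting error is counted. We shall see that more than two moments are then really needed under C2, and we determine how much more.

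Section 2 treats linear growth by an elementary argument. Section 3 contains the main result, a procedure for sublinear growth. Section 4 shows that neither its moment constant nor the limit $2$ for $\gamma$ can be improved.

**2. Bounded error under linear growth.** We take the target level of the regression function to be zero. The root $\theta_n$ of $M_n$ moves according to

$$\theta_{n+1}=g_n(\theta_n)+v_n,\qquad |g_n(x)-g_n(x')|\le\gamma|x-x'|. \tag{1}$$

The functions $g_n$ are known and need not be monotone. At time $n$ we choose $x_n$ and observe

$$y_n=M_n(x_n)+w_n .$$

A *procedure* chooses $x_n$ as a Borel function of $y_1,\dots,y_{n-1}$. A *randomized* procedure may also use an independent random element. The error is

$$\Delta_n=x_n-\theta_n .$$

Thus our $x_n$ is the point of observation, which carries an asterisk in [13].

If $\gamma<1$, the rule $x_{n+1}=g_n(x_n)$ gives $|\Delta_{n+1}|\le\gamma|\Delta_n|+|v_n|$, and bounded second moments suffice. From now on $\gamma\ge1$. The letter $C$ denotes finite constants whose value may change.

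Given $0<K_4\le K_1$, put $q=K_4/K_1$ and $\rho_0=\gamma(1-q)/2$. If $\rho_0<1$, choose $\rho\in(\rho_0,1)$. Starting from $x_1=0$ and $r_1=1$, define

$$\begin{aligned}
\bar r_n&=r_n\ \text{ if } |y_n|\le 2K_1r_n,\qquad \bar r_n=|y_n|/K_4\ \text{ otherwise},\\
s_n&=\tfrac12\{\min(|y_n|/K_1,\bar r_n)+\min(|y_n|/K_4,\bar r_n)\},\\
x_{n+1}&=g_n(x_n-s_n\operatorname{sgn}y_n),\qquad r_{n+1}=\rho\,\bar r_n .
\end{aligned}\tag{2}$$

Keeping a radius which shrinks until the data contradict it is the zooming device of Brockett and Liberzon [3].

THEOREM 1. *Consider the following conditions.*

L1 $\quad|M_n(x)|\le K_1|x-\theta_n|+K_2$.

L2 $\quad M_n(x)\operatorname{sgn}(x-\theta_n)\ge K_4|x-\theta_n|$.

L3 $\quad E\theta_1^2$, $\sup_nEv_n^2$ *and* $\sup_nEw_n^2$ *are finite.*

(a) *If $\gamma(K_1-K_4)<2K_1$, then under* L1–L3 *the scheme* (2) *has $\sup_nE\Delta_n^2<\infty$.*

(b) *If $\gamma(K_1-K_4)\ge2K_1$ and $g_n(x)=\gamma x$, then for every nonrandomized procedure there is a nonrandom model satisfying* L1–L3 *in which $|\Delta_n|\to\infty$.*

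PROOF. (a) We drop the index $n$ and mark time $n+1$ by a prime. By L1 and L2, there is $k\in[K_4,K_1]$ such that $t=y/k$ satisfies $|t-\Delta|\le(K_2+|w|)/K_4$. Put $\omega=|v|+(K_2+|w|)/K_4$. The number $\min(|t|,\bar r)$ lies between the two minima in (2), and these differ by at most $(1-q)\bar r$. Hence

$$|\Delta'|\le\rho_0\bar r+\gamma(|t|-\bar r)^++\gamma\omega . \tag{3}$$

Choose $0<\eta\le\frac14$ with $\rho_0+4\gamma\eta\le\rho$, and choose $\rho_1\in(\rho,1)$. For a large constant $A$, let

$$V=r\ \text{ if }|\Delta|\le r,\qquad V=A^2r+A|\Delta|\ \text{ otherwise}.$$

We claim that $V'\le\rho_1V+C\omega$. In every case $V'\le C(r+|\Delta|+\omega)$, which proves the claim when $\omega>\eta(r+|\Delta|)$. So suppose that $\omega\le\eta(r+|\Delta|)$.

If $|\Delta|\le r$, then $|t|\le2r$, so that $\bar r=r$. By (3), $|\Delta'|\le(\rho_0+4\gamma\eta)r\le r'$. Hence $V'=\rho V$.

If $|\Delta|>r$, then $|\Delta|/2\le|t|\le2|\Delta|$ and $\omega\le4\eta|t|$. There are two cases.

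- When $|y|\le2K_1r$, we have $|t|\le2r/q$. Then (3) gives $|\Delta'|\le(1+4\gamma/q)r$, and $V'\le\{A^2\rho+A(1+4\gamma/q)\}r$.
- When $|y|>2K_1r$, we have $|t|\le\bar r\le|t|/q$. Then (3) gives $|\Delta'|\le r'$, and $V'\le2|\Delta|/q$.

In both cases $V'\le\rho_1V$ if $A$ is large. This proves the claim. Since $|\Delta|\le V$, Minkowski's inequality gives (a).

(b) Consider the models with $\theta_1\in[0,1]$, $|v_n|\le1$, $w_n=0$ and $M_n(x)=k_n(x-\theta_n)$, where $k_n\in[K_4,K_1]$. We choose the observations recursively. The values of $\theta_n$ compatible with $y_1,\dots,y_{n-1}$ form a compact interval, of length $L_n$ say. Let $a$ be an end of this interval farthest from $x_n$, and set $y_n=K_4(x_n-a)$.

The values that remain compatible form an interval of length at least $(1-q)L_n/2$. All of them are at distance at least $qL_n/2$ from $x_n$. Thus $L_{n+1}\ge\rho_0L_n+2\ge L_n+2$. By compactness, one model is compatible with all the $y_n$. In that model $|\Delta_n|\ge qL_n/2\to\infty$. ∎

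REMARK 1. In our notation the scheme of [13] is $x_{n+1}=g_n(x_n-a_ny_n)$. In the models just used it multiplies the error by $\gamma(1-a_nk_n)$. Whatever the nonrandom gains, it can therefore fail as soon as $\gamma>(K_1+K_4)/(K_1-K_4)$. This is the sector bound familiar from quantized control [5], [6]. The limit in Theorem 1 is larger by exactly one.

**3. Bounded error under sublinear growth.** We now weaken L2 to a uniform version of condition C2 of [13], writing $\beta\in(0,1)$ for its exponent $K_3$. For $b\ge0$ put

$$\Phi(t)=t^2\exp\big(b\sqrt{\log^+t}\,\big),\qquad t\ge0.$$

The conditions are as follows.

S2 *There is $K>0$ such that $M_n(x)\operatorname{sgn}(x-\theta_n)\ge K|x-\theta_n|^\beta$ whenever $|x-\theta_n|\ge1$.*

S3 *There are a constant $B$ and increasing $\sigma$-fields $\mathcal F_n$ such that $\theta_n$, $M_n$ and all $v_j,w_j$ with $j<n$ are $\mathcal F_n$-measurable, and*

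$$E(w_n^2\mid\mathcal F_n)\le B,\qquad E(\Phi(|v_n|)\mid\mathcal F_n,w_n)\le B,\qquad E\Phi(|\theta_1|)<\infty .$$

Define

$$b^*=4\sqrt{2\log\gamma}\,\sin\psi,\qquad\text{where}\quad 4\psi\tan\psi=\log(1/\beta),\quad 0<\psi<\pi/2 . \tag{4}$$

This constant arises in the following way. An observation of size $e^u$ places the logarithm of the distance to the root only between about $u$ and $u/\beta$. This range has to be searched from below, since overshooting is costly. Suppose that initial distances up to $e^{z_i}$ have been excluded in $i$ steps, and that we can afford an error of $\exp(z_i+c\sqrt{z_i})$. At the next step distances have been multiplied by $\gamma^{i+1}$. This leads to the recursion

$$z_0=u,\qquad z_{i+1}=z_i+c\sqrt{z_i}-(i+1)\log\gamma . \tag{5}$$

What matters is whether this sequence reaches $u/\beta$ before it stalls.

LEMMA. *Let $\gamma>1$ and $c=\sqrt{8\log\gamma}\,\sin\chi$ with $0<\chi<\pi/2$. Let $I$ be the first index with $z_{I+1}<z_I+3$. Then, as $u\to\infty$,*

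$$I=O(\sqrt u),\qquad z_I/u\to\Lambda(c):=\exp(4\chi\tan\chi).$$

*In particular, $\Lambda(c)$ is strictly increasing in $c$, and $\Lambda(b^*/2)=1/\beta$.*

PROOF. The numbers $z_i/u$ are Euler approximations, with step $u^{-1/2}$, to the solution of

$$\zeta'(t)=c\sqrt{\zeta(t)}-t\log\gamma,\qquad\zeta(0)=1 .$$

For $0\le\phi<\chi+\pi/2$ this solution is given parametrically by

$$t=\sqrt{\frac2{\log\gamma}}\;e^{\phi\tan\chi}\,\frac{\sin\phi}{\cos\chi},\qquad \sqrt\zeta=e^{\phi\tan\chi}\,\frac{\cos(\phi-\chi)}{\cos\chi}.$$

Indeed $dt/d\phi>0$, and both sides of the equation equal

$$\sqrt{2\log\gamma}\;e^{\phi\tan\chi}\sin(2\chi-\phi)/\cos\chi.$$

So $\zeta'$ is positive before the time $t^*$ at which $\phi=2\chi$, and negative just after it. Moreover $\zeta(t^*)=\Lambda(c)$. The Euler approximations converge uniformly on an interval extending slightly beyond $t^*$. On that interval $z_{i+1}-z_i=\sqrt u\,\{\zeta'(i/\sqrt u)+o(1)\}$ uniformly. Hence $I/\sqrt u\to t^*$, and the assertion follows. ∎

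We now define the estimation scheme. Let $1<\gamma<2$ and $b>b^*$. Fix constants such that

$$b^*/2<c<c_1<b/2,\qquad c<\sqrt{8\log\gamma},\qquad 1/\beta<\Lambda<\Lambda(c),\qquad 1/(\beta\Lambda)<\kappa<1 .$$

Two large constants, first $a$ and then $u_0$, will be chosen in the proof. They depend only on the constants just listed and on $\gamma$.

The scheme runs in cycles, the first of which starts at time $1$ with $x_1=0$. To describe one cycle, relabel time so that it starts at time $0$. Observe $y_0$, and let $u$ be the least integer with $u\ge u_0$ and $e^u\ge|y_0|^\kappa$. With $z_i$ and $I$ as in the Lemma, put

$$N=\lceil a\sqrt u\,\rceil,\qquad R_i=\gamma^ie^{z_i}\ \ (i\le I),\qquad R_i=R_I\ \ (i>I).$$

The undisturbed paths are $\xi_0(s)=x_0+s$ and $\xi_{k+1}(s)=g_k(\xi_k(s))$. We weight them by the measure

$$\nu(ds)=ds/\max(|s|,e^u)\qquad\text{on }|s|\le2e^{\Lambda u}.$$

Start from $P_0=\{x_0\}$ and the counters $i_1=h_1=0$. For $k=1,\dots,N$, do the following.

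(i) Put $r_k=R_{i_k}(\gamma/2)^{h_k}$. Let $J_k$ be the closed $r_k$-neighborhood of the interval $g_{k-1}(P_{k-1})$.

(ii) Let $S_k$ consist of those $s$ with $|s|\le2e^{\Lambda u}$ for which $\xi_j(s)\notin J_j$ for $1\le j\le k$ and $\xi_j(s)\in H_j$ for $1\le j<k$. (The half-lines $H_j$ are defined in (iv).) Writing $|\cdot|$ also for Lebesgue measure, put

$$\mu_k(U)=|U\cap J_k|/r_k+2^{h_k}\,\nu\{s\in S_k:\xi_k(s)\in U\}.$$

(iii) The measure $\mu_k$ has no atom in $J_k$. If a point of $J_k$ divides its mass equally, let $x_k$ be that point. Otherwise more than half of the mass lies beyond one end of $J_k$; let $x_k$ be that end.

(iv) Observe $y_k$. Put $H_k=(-\infty,x_k]$ if $y_k>0$, and $H_k=[x_k,\infty)$ otherwise. Put $P_k=J_k\cap H_k$.

(v) Call the step a *miss* if $\mu_k(H_k)>\frac12\mu_k(\mathbb R)$. In that case $x_k$ is an end of $J_k$ and $P_k=\{x_k\}$. After a miss increase the counter $i$ by one. Otherwise increase the counter $h$ by one.

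The next cycle starts at time $N+1$, with $x_{N+1}=g_N(x_N)$.

Observing at the median of a measure on the hypotheses is an idea of Horstein [7]. The second term of $\mu_k$ is included because a nonmonotone trend can carry a distant root from one side of $J_k$ to the other.

THEOREM 2. *Let $1<\gamma<2$, $0<\beta<1$ and $b>b^*$. Under* (1), L1, S2 *and* S3, *the above scheme has*

$$\sup\nolimits_nE\Delta_n^2<\infty .$$

*The scheme does not depend on $K$, $K_1$, $K_2$ or $B$.*

PROOF. Until Step 5 we consider a single cycle. Write

$$D=|\Delta_0|,\qquad Z=\max(D,e^u),\qquad \bar v=\max_{0\le k\le N}|v_k|,\qquad \Delta^*=\max_{0\le k\le N+1}|\Delta_k| .$$

Call a step $k\in\{1,\dots,N\}$ *noisy* if $|w_k|\ge Ke^{\beta u/2}$, and let $l$ be the number of noisy steps. By S2,

$$\theta_k\in H_k\quad\text{if step $k$ is not noisy and } |\Delta_k|\ge e^{u/2}. \tag{6}$$

*Step 1. The total mass.* We have $|J_{k+1}|\le\gamma|P_k|+2r_{k+1}$. If step $k$ is not a miss, then $r_{k+1}=\gamma r_k/2$, and so

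$$\mu_{k+1}(\mathbb R)\le2\mu_k(H_k)+2\le\mu_k(\mathbb R)+2.$$

If it is a miss, then $|P_k|=0$ and $h_{k+1}=h_k$, so the mass again grows by at most $2$. Also $\mu_1(\mathbb R)\le2(\Lambda-1)u+6$. Put $m=2\Lambda u$. For large $u_0$ it follows that, whatever is observed,

$$|J_k|\le mr_k,\qquad\nu(S_k)\le m2^{-h_k}\qquad(1\le k\le N). \tag{7}$$

*Step 2. Regular cycles.* Call the cycle *regular* if $D\le e^{\Lambda u}$, $l=0$ and $\bar v\le e^{u/2}$. We show that in a regular cycle

$$\Delta^*\le Z\exp\big(c_1\sqrt{\log Z}\,\big),\qquad|\Delta_{N+1}|\le Ze^{-\sqrt u}. \tag{8}$$

Put $s^*=\theta_0-x_0$, $\xi_k=\xi_k(s^*)$ and $\delta_k=\operatorname{dist}(\xi_k,P_k)$. By (1), $|\theta_k-\xi_k|\le N2^Ne^{u/2}$ for $k\le N$. Let $\tau=(N2^N+1)e^{u/2}$. For large $u_0$ we have $4\tau\le2^{-N}e^u\le r_k$. By (6),

$$\xi_k\in H_k\quad\text{if } |\xi_k-x_k|>\tau . \tag{9}$$

Say that the root is *captured* at step $k$ if $\gamma\delta_{k-1}\le r_k/2$. Then $\xi_k$ lies in $J_k$, at distance at least $r_k/2>\tau$ from both ends. By (9), the step is not a miss and $\delta_k\le\tau$. Since $\delta_k\le\tau$ implies capture at step $k+1$, capture persists to the end of the cycle.

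We next prove that

$$\delta_k\le mZ\,\gamma^{i_k+1}(\gamma/2)^{h_k}\qquad(1\le k\le N). \tag{10}$$

Suppose first that $\xi_j\in J_j$ or $\xi_j\notin H_j$ for some $j$ with $1\le j\le k$. Then $\delta_j\le\tau$ by (9). Hence $\delta_k\le\tau$, and (10) holds.

Otherwise $\xi_j\in H_j\setminus J_j$ for $1\le j\le k$. The end of $J_j$ nearest to $\xi_j$ then belongs to $P_j$, so that

$$\delta_j=\operatorname{dist}(\xi_j,J_j)\le\gamma\delta_{j-1}.$$

In particular $\gamma^{-k}\delta_k\le\delta_0=D$. If $|s-s^*|<\gamma^{-k}\delta_k$, then $|s|\le2D$ and

$$|\xi_j(s)-\xi_j|<\gamma^{j-k}\delta_k\le\delta_j\qquad(1\le j\le k).$$

Thus each $\xi_j(s)$ lies outside $J_j$, on the same side as $\xi_j$, and so $s\in S_k$. The density of $\nu$ at such $s$ is at least $1/(2Z)$. By (7), $\gamma^{-k}\delta_k/Z\le m2^{-h_k}$. Since $k=i_k+h_k+1$, this is (10).

It follows that, for $0\le i\le I$,

$$e^{z_i}\le4mZ\quad\text{if there is an $(i+1)$th miss.} \tag{11}$$

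For $i=0$ this is trivial. For $i\ge1$, let $k$ be the step of the $i$th miss, so that $i_k=i-1$. The root is not captured at step $k+1$. Hence $\gamma\delta_k>\frac12\gamma^ie^{z_i}(\gamma/2)^{h_k}$, and (10) gives (11).

Now $Z\le e^{\Lambda u}$, while $z_I/u\to\Lambda(c)>\Lambda$. So for large $u_0$, (11) shows that there are at most $I$ misses. Put $F(t)=t\exp(c\sqrt{\log t})$. For $1\le i\le I$, the recursion (5) gives $R_i=F(e^{z_{i-1}})$. Since $z_i\ge z_{i-1}$, it also gives $\gamma^i\le\exp(c\sqrt{z_{i-1}})$. By (11), both $R_{i_k}$ and $Z\gamma^{i_k}$ are therefore at most $F(4mZ)$; this is also true when $i_k=0$. Using (7), (10) and $u\le\log Z$, we obtain for large $u_0$

$$|\Delta_k|\le|J_k|+\delta_k+\tau\le4mF(4mZ)(\gamma/2)^{h_k}\le Z\exp\big(c_1\sqrt{\log Z}\,\big)(\gamma/2)^{h_k}.$$

Here $h_N\ge N-1-I$, and $I\le C_1\sqrt u$ with $C_1$ independent of $a$. Choose $a$ so that

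$$(a-C_1)\log(2/\gamma)>c_1\sqrt\Lambda+2.$$

Since $|\Delta_{N+1}|\le2|\Delta_N|+e^{u/2}$, (8) follows for large $u_0$.

*Step 3. Arbitrary cycles.* We show that in every cycle

$$\Delta^*\le e^{C(l+1)\sqrt u}\,(Z+\bar v). \tag{12}$$

Put $d_k=\operatorname{dist}(\theta_k,g_{k-1}(P_{k-1}))$. Suppose that a number $Q\ge\bar v+e^u$ bounds both $d_j$ and $R_{i_j}$, and that none of the steps $j,\dots,k-1$ is noisy.

At each such step $t$, (6) gives $\operatorname{dist}(\theta_t,P_t)\le\max(d_t,e^{u/2})$, and hence $d_{t+1}\le3\max(d_t,Q)$. So $d_t\le3^NQ$ for $j\le t\le k$. Again by (6), such a step can be a miss only if $r_t\le d_t+e^{u/2}$, and hence only if $R_{i_t}\le2\cdot6^NQ$. Any miss multiplies $R_{i_t}$ by at most $e^{C\sqrt u}$. Therefore $R_{i_t}\le e^{C\sqrt u}Q$ for $j\le t\le k+1$.

At every step, noisy or not, we have

$$|\Delta_t|\le d_t+mR_{i_t},\qquad d_{t+1}\le2|\Delta_t|+\bar v.$$

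Thus $|\Delta_j|,\dots,|\Delta_k|$, $d_{k+1}$ and $R_{i_{k+1}}$ are all at most $e^{C\sqrt u}Q$. Begin with $j=1$ and $Q=2Z+\bar v$, and begin again after each noisy step. Together with $|\Delta_{N+1}|\le2|\Delta_N|+\bar v$, this proves (12).

*Step 4. Expectations over one cycle.* Whether a cycle starts at a given time is determined by the earlier observations. Hence S3 remains valid after the relabelling. Let $E_0$ denote expectation given $\mathcal F_0$ and $w_0$, which determine $D$ and $u$.

We have $\Phi(st)\le Cs^3\Phi(t)$ for $s\ge1$. So (12) gives

$$\Phi(\Delta^*)\le e^{C\sqrt u}\,X\Big\{\Phi(Z)+\sum_{k=0}^N\Phi(|v_k|)\Big\},\qquad X=e^{Cl\sqrt u}.$$

Given the past, each step is noisy with probability at most $BK^{-2}e^{-\beta u}$. The quantity $(1+Ce^{C\sqrt u-\beta u})^N$ is bounded in $u$. Conditioning successively on $v_0,w_1,v_1,\dots$, we therefore get

$$E_0X^2\le C,\qquad E_0\{X\Phi(|v_k|)\}\le C.$$

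The event $G=\{l>0\text{ or }\bar v>e^{u/2}\}$ has conditional probability at most $CNe^{-\beta u}$. By Schwarz's inequality and $\Phi(Z)\ge e^{2u}$,

$$E_0\Phi(\Delta^*)\le e^{C\sqrt u}\Phi(Z),\qquad E_0\{\Phi(\Delta^*);G\}\le e^{C\sqrt u-\beta u/2}\Phi(Z). \tag{13}$$

Put $\varepsilon=\min(1,b-2c_1)$. Choose $\lambda>1$ such that $\lambda^{N+1}\le e^{\varepsilon\sqrt u}$ for all $u\ge u_0$. Define

$$W=\lambda^{N+1}\Phi(|\Delta_{N+1}|),\qquad W'=\lambda^{N+1}(\Delta^*)^2 .$$

If $D\le e^{\Lambda u}$, then (8) and (13) give $E_0W'\le C\Phi(Z)$ and

$$E_0W\le\big(e^{-\sqrt u}+e^{C\sqrt u-\beta u/2}\big)\Phi(Z)\le\tfrac14\Phi(Z)+C .$$

The last inequality holds because $Z\le e^{\Lambda u}$ is bounded when $u$ is.

If $D>e^{\Lambda u}$, then by (13) both $E_0W$ and $E_0W'$ are at most $e^{C\sqrt{\log D}}\Phi(D)$. This case requires $|y_0|<D^{1/(\kappa\Lambda)}$, and $1/(\kappa\Lambda)<\beta$. For large $D$ it therefore requires $|w_0|\ge KD^\beta/2$. Given $\mathcal F_0$, that event has probability at most $CD^{-2\beta}$.

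Finally, $\Phi(Z)\le\Phi(D)+\Phi(e^u)$ and $\Phi(e^u)\le C(1+|y_0|^{1+\kappa})$. By L1 and S3, the last quantity has expectation at most $C(1+D^{1+\kappa})$ given $\mathcal F_0$. So, apart from $\frac14\Phi(D)$, all contributions to $E(W\mid\mathcal F_0)$ are bounded for bounded $D$ and are $o(\Phi(D))$ as $D\to\infty$. Consequently

$$E(W\mid\mathcal F_0)\le\tfrac12\Phi(D)+C,\qquad E(W'\mid\mathcal F_0)\le C\{\Phi(D)+1\}. \tag{14}$$

*Step 5. Summation over cycles.* Return to the original time index, and put

$$f_t=\lambda^tE\{\Phi(|\Delta_t|);\ \text{a cycle starts at } t\}.$$

Every cycle but the first begins where an earlier one ends. Hence the first part of (14) gives

$$\sum_{t\le n}f_t\le f_1+\sum_{t<n}\big(\tfrac12f_t+C\lambda^t\big).$$

Since $f_1<\infty$, it follows that $\sum_{t\le n}f_t\le C\lambda^n$. Time $n$ belongs to a cycle starting at some $t\le n$. So the second part of (14) gives

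$$\lambda^nE\Delta_n^2\le C\sum_{t\le n}(f_t+\lambda^t)\le C\lambda^n .\qquad∎$$

REMARK 2. Since $\Phi(t)=o(t^p)$ for every $p>2$, Theorem 2 covers every $\gamma<2$ and every $\beta\in(0,1)$ when S3 holds with $t^p$ in place of $\Phi(t)$. For $\gamma=1$ any $b>0$ suffices, as one sees by applying the theorem with a slightly larger $\gamma$.

**4. Unboundedness of the estimation error.** In each part of the next theorem a single, completely known model defeats all procedures.

THEOREM 3. *Let $0<\beta<1$. In each of the following cases there is a model satisfying* L1, S2 *and* S3, *with $g_n(x)=\gamma x$, $w_n=0$ and $M_n$ nondecreasing, in which every procedure, randomized or not, has $\limsup_nE\Delta_n^2=\infty$:*

(a) *$\gamma>1$ and $0\le b<b^*$;*

(b) *$\gamma=1$ and $b=0$;*

(c) *$\gamma>2$ and $b$ is arbitrary.*

*In* (a) *and* (b) *the $v_n$ are independent, identically distributed and symmetric. In* (c) *they vanish and $\theta_1$ is bounded.*

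PROOF. For $Y>1$ let $M^Y$ be the odd function with

$$M^Y(t)=t\quad(0\le t<Y),\qquad M^Y(t)=Y^{\beta^{-j}}\quad\big(Y^{\beta^{-j}}\le t<Y^{\beta^{-j-1}},\ j\ge0\big).$$

It is nondecreasing, and $t^\beta\le M^Y(t)\le t$ for $t\ge1$.

For (a) and (b) take $\theta_1=0$ and $M_n(x)=M^e(x-\theta_n)$. Let

$$\Pr\{v_n=e^L\}=\Pr\{v_n=-e^L\}=p_L=\frac{c_0}{\Phi(e^L)\,L\log^2L},\qquad L=2,3,\dots,$$

where $c_0$ normalizes the law. Then $E\Phi(|v_n|)<\infty$. Suppose that some procedure has $E\Delta_t^2\le B'$ for all $t>n_0$. We let $u\to\infty$ through the values $\beta^{-j}$, so that $M^e$ equals $e^u$ on $[e^u,e^{u/\beta})$.

Fix $n\ge n_0$ and write $\theta_{n+k}=\theta_k^0+\gamma^{k-1}v_n$ for $k\ge1$. Let $\tilde x_k$ be the point that the procedure would choose at time $n+k$ if all observations after time $n$ were $-e^u$. The variables

$$X_k=\gamma^{1-k}(\tilde x_k-\theta^0_k)$$

are jointly independent of $v_n$. For numbers $u=z_0\le z_1\le\dots\le z_k$, let $A_k$ be the event that $|X_j|\le e^{z_j}$ for $1\le j\le k$. The event $A_0$ is certain.

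Let $L$ be an integer with

$$L\ge z_k+1,\qquad2\gamma^ke^L<e^{u/\beta}. \tag{15}$$

On $A_k\cap\{v_n=e^L\}$, induction on $j\le k$ shows that $x_{n+j}=\tilde x_j$, that $-\Delta_{n+j}=\gamma^{j-1}(e^L-X_j)$ lies in $[e^u,e^{u/\beta})$, and that $y_{n+j}=-e^u$. On this event, therefore,

$$\Delta_{n+k+1}=\gamma^k(X_{k+1}-e^L). \tag{16}$$

Independence and Chebyshev's inequality now give

$$\Pr\big(A_k\cap\{|X_{k+1}-e^L|>T\}\big)\le1/u,\qquad T=\gamma^{-k}(uB'/p_L)^{1/2}. \tag{17}$$

(a) Choose $c$ with $b/2<c<b^*/2$, and take $z_k$ and $I$ from the Lemma. Since $\Lambda(c)<1/\beta$, for large $u$ condition (15) holds for all $k\le I$ and all integers $L\in[z_k+1,z_k+3]$. Uniformly in these $k$ and $L$,

$$T\le C\,u\log u\;\gamma^{-k}\exp\big(z_k+\tfrac12b\sqrt{z_k}\,\big)=o(e^{z_{k+1}}).$$

For $k<I$, take $L\le z_k+2\le z_{k+1}-1$. Then $e^L+T\le e^{z_{k+1}}$, and (17) gives $\Pr(A_k\setminus A_{k+1})\le1/u$.

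For $k=I$ we have $T=o(e^{z_I})$, and two consecutive values of $L$ are available. The variable $X_{I+1}$ cannot be that close to both values of $e^L$, so $\Pr(A_I)\le2/u$. Altogether $1\le(I+2)/u$, which contradicts $I=O(\sqrt u)$.

(b) Fix $1<\Lambda_1<\Lambda_2<1/\beta$. Put $z_k=u+2k\log u$, and let $I$ be the last index with $z_I+1\le\Lambda_1u$. Then $I$ is of exact order $u/\log u$. For $k<I$ and $L\in[z_k+1,z_k+2]$ we again have $e^L+T\le e^{z_{k+1}}$ for large $u$. By (17), $\Pr(A_k)\ge1-I/u$ for every $k\le I$ and every $n\ge n_0$.

Let $t=n_0+I+1$. For $0\le k\le I$ take $n=t-k-1$, and consider the event on which the following three conditions hold:

- $A_k$ occurs;
- none of $v_{n_0},\dots,v_{t-1}$ other than $v_n$ exceeds $e^u$;
- $v_n=e^L$ for some $L\in[\Lambda_1u,\Lambda_2u]$.

These $I+1$ events are disjoint. For $k<I$, intersect the $k$th of them with $A_{k+1}$. Then (16) gives $|\Delta_t|\ge e^L/2$. The requirements other than that on $v_n$ are independent of $v_n$, and for large $u$ they have probability at least $\frac12$. Hence

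$$E\Delta_t^2\ge\frac I8\sum_{\Lambda_1u\le L\le\Lambda_2u}p_Le^{2L}.$$

The right side is of exact order $u/\log^3u$, which is a contradiction.

(c) Let $\theta_n=\gamma^ns$, where $s$ is uniform on $[0,D]$ and $D$ is a large constant. Put

$$D_n=D(\gamma/2)^n,\qquad Y_n=D_n^{\sqrt\beta},\qquad M_n(x)=M^{Y_n}(x-\theta_n).$$

Condition on the randomization of the procedure. We construct families $\mathcal I_n$ of disjoint subintervals of $[0,D]$, on each of which $y_1,\dots,y_{n-1}$, and hence $x_n$, are constant. We start from $\mathcal I_1=\{[0,D]\}$.

Cut the intervals of $\mathcal I_n$ at the positive multiples of $\frac12\gamma^{-n}Y_n^{1/\beta}$. This adds at most $2^{n+1}D_n^{1-1/\sqrt\beta}$ intervals. From each piece delete the $s$ with $|x_n-\gamma^ns|<Y_n$. Every maximal interval of constancy of $M^{Y_n}$ outside $(-Y_n,Y_n)$ is longer than $\frac12Y_n^{1/\beta}$. So what remains of each piece consists of at most two intervals on which $y_n$ is constant. These intervals form $\mathcal I_{n+1}$.

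By induction, the number of pieces at stage $n$ is at most

$$2^n\Big(\tfrac12+2\sum_{j\le n}D_j^{1-1/\sqrt\beta}\Big),$$

which is at most $2^n$ for large $D$. The total length ever deleted is then at most $2D\sum_nD_n^{\sqrt\beta-1}$, which is at most $D/2$ for large $D$. Within the intervals of $\mathcal I_n$, the $s$ with $|\Delta_n|\le D_n/8$ occupy a length of at most $2^n\gamma^{-n}D_n/4=D/4$. Therefore $\Pr\{|\Delta_n|>D_n/8\}\ge\frac14$ for every $n$, and $D_n\to\infty$. ∎

REMARK 3. By (a) and (b), under sublinear growth the bounded variance assumed in [13] guarantees a bounded error exactly when $\gamma<1$. Thus for a constant Lipschitz bound, the contraction hypothesis of [13] cannot be relaxed under its condition C2, although Theorem 1 shows that it can be relaxed considerably under B2.

**5. Concluding remarks.** For sublinear growth we have not decided the boundary cases $\gamma=2$ and $b=b^*>0$. For linear growth the converse is proved only for nonrandomized procedures, and we have not determined the critical value for randomized ones.

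Both schemes use the order of the real line. The corresponding limits in the multidimensional setting of [12] would require a different argument.
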